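\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{A short proof of the convergence rates of doubly stochastic block gradient descent for linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly stochastic block gradient descent (DSBGD) solves a linear inverse problem by sampling one block of the data and one block of the unknown in each step. Xia and Zhou obtained its convergence rates for small, polynomially decaying stepsizes, under a source condition and a range condition on the forward operator. We give a short proof of their theorem, consisting of two telescoping sums and the interpolation inequality. The proof has explicit constants and covers all stepsizes up to any fixed fraction of the stability bound, including constant ones. The first telescoping sum also yields their termination theorem for the discrepancy principle. Their regularization theorem requires an additional hypothesis, and we prove it under one that is necessary and sufficient.
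\end{abstract}

\section{Introduction}

We are concerned with the ill-posed linear equation
\begin{equation}\label{eqn:lininv}
Ax=y^\dag,
\end{equation}
where $A\neq0$ is a bounded operator from $X=X_1\times\cdots\times X_{n_x}$ to $Y=Y_1\times\cdots\times Y_{n_y}$, all factors are real Hilbert spaces, and $y^\dag\in{\rm range}(A)$. The components of $A$ are denoted by $A_i:X\to Y_i$, and the orthogonal projectors onto the factors $X_j$ and $Y_i$ by $D_j^X$ and $D_i^Y$. The measured data are $y^\delta=y^\dag+\xi$, with $\|\xi\|=\delta$.

When there are many blocks, a Landweber step for \eqref{eqn:lininv} is expensive. Stochastic gradient descent (SGD) saves work by sampling the data, and randomized block coordinate descent (RBCD) by sampling the unknown. The doubly stochastic block gradient descent (DSBGD) method studied by Xia and Zhou \cite{XZ} does both. Starting from $x_1^\delta=x_1\in X$, it sets
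\begin{equation}\label{eqn:DSBGD}
x_{k+1}^\delta=x_k^\delta-\eta_kG_k(Ax_k^\delta-y^\delta),\qquad G_k=D_{j_k}^XA^*D_{i_k}^Y,
\end{equation}
where the pairs $(i_k,j_k)$ are independent and uniform on $\{1,\dots,n_y\}\times\{1,\dots,n_x\}$. SGD is the case $n_x=1$, and RBCD is the case $n_y=1$.

The central result of \cite{XZ}, Theorem 2.3 there, bounds the mean squared error of \eqref{eqn:DSBGD} under a H\"older source condition. Its proof expresses the variance as a weighted sum of all earlier residuals. The residuals are then bounded by an induction, which uses spectral estimates for products of operators, several estimates for weighted sums, and a smallness condition on the stepsizes. We know of no other proof.

In this work, we prove the theorem without any decay rate for the residual. Suppose that the data are exact and that the initial error is $A^*v_1$. The range condition of \cite{XZ} lets us write each later error as $A^*v_k$. On expanding $\|v_{k+1}\|^2$, the cross term is the squared error itself, and the quadratic terms are summable. Since the mean squared error is nonincreasing, telescoping gives its rate of decay. The error depends linearly on the initial error, so interpolation handles the other source conditions. The noise is controlled separately by a stability estimate.

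The ingredients have precedents. The one-step inequality and its two consequences (Lemma \ref{lem:energy}) are standard; see \cite[Section 3]{XZ} and, for RBCD, Jin and Liu \cite{JinLiu}. The factorization behind the range condition is due to Douglas \cite{Douglas} and is also used in \cite[Lemma A.3]{XZ}. Closest to our method are two analyses of algorithms that sample only the data. Berthier, Bach and Gaillard \cite{BBG} follow the error of noiseless SGD in norms given by negative powers of the covariance, and Jin, Lu and Zhang \cite{JinLuZhang} use a dual sequence to derive a rate under the benchmark source condition. The interpolation step is a case of the Heinz inequality \cite{Heinz}; for a related passage to rougher solutions in a randomized method, see Griebel and Oswald \cite{GO}. Our observation is that the Douglas factors can be chosen to sum to an orthogonal projector. This gives DSBGD a dual sequence with the same mean drift as that of the Landweber method.

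Section \ref{sec:main} states the results and compares them with \cite{XZ}. Section \ref{sec:conv} gives the one-step inequality and applies it to the two companion results on regularization and termination. Section \ref{sec:rate} proves the rate theorem. That proof consists of Lemma \ref{lem:energy} and Section \ref{sec:rate} only.

\section{Main results and discussions}\label{sec:main}

Let $x^\dag$ be the solution of \eqref{eqn:lininv} nearest to $x_1$, so that $e_1=x_1-x^\dag$ is orthogonal to the null space $\N(A)$. Put
\[
n=n_xn_y,\qquad B=n^{-1}A^*A,\qquad L=\max_{i}\|A_i\|^2 .
\]
Then $\|A\|^2\le n_yL$ and $\|B\|\le L$. We consider the three stepsize rules of \cite{XZ}; the third is a special case of the first.

\begin{assumption}\label{ass:step}
The deterministic numbers $\mu_k$ satisfy $0<\mu_k\le c_0<2$ and $s_k:=\sum_{t=1}^k\mu_t\to\infty$, and one of the following holds.
\begin{itemize}
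\item[\rm(i)] $\eta_k=\mu_k/L$.
\item[\rm(ii)] $\eta_k=\mu_k/\|A_{i_k}\|^2$, where no $A_i$ is zero.
\item[\rm(iii)] $\eta_k=\mu_k/L$ and $\mu_k=c_0k^{-\alpha}$, with $0\le\alpha<1$.
\end{itemize}
\end{assumption}

Under (iii) we have
\begin{equation}\label{eqn:sk}
c_0k^{1-\alpha}\le s_k\le c_0(1-\alpha)^{-1}k^{1-\alpha}.
\end{equation}
We begin with the two results that need no source condition.

\begin{theorem}[Regularizing property]\label{thm:reg}
Under Assumption \ref{ass:step}(i) or (ii), there is a square integrable random solution $x^*$ of \eqref{eqn:lininv} such that
\[
\lim_{\delta\to0^+}\E[\|x_{k(\delta)}^\delta-x^*\|^2]=0
\]
for every a priori stopping rule with $k(\delta)\to\infty$ and $\delta^2s_{k(\delta)}\to0$. Moreover, $x^*=x^\dag$ almost surely for every $y^\dag\in{\rm range}(A)$ if and only if
\begin{equation}\label{eqn:kernel}
D_j^X\N(A)\subseteq\N(A),\qquad j=1,\dots,n_x.
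\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eqn:kernel} holds if $A$ is injective or satisfies Assumption \ref{ass:A} below. Theorem 2.1 of \cite{XZ} asserts convergence to $x^\dag$ without such a condition, and in that generality it is false. Take $A=(1\ \ 1)$, $n_x=2$, $n_y=1$, $x_1=0$, $y^\dag=1$ and $\eta_k=\frac12$. For exact data, step $k$ adds $2^{-k}$ to a random coordinate. Hence $x^*=(Z,1-Z)$ with $Z$ uniform on $[0,1]$, whereas $x^\dag=(\frac12,\frac12)$. For RBCD with general $A$, almost sure weak convergence to a random solution is proved in \cite{JinLiu}.
\end{remark}

The discrepancy principle with parameter $\tau>1$ stops at
\begin{equation}\label{eqn:dp}
k_*=\inf\{k\ge1:\ \|Ax_k^\delta-y^\delta\|\le\tau\delta\}.
\end{equation}

\begin{theorem}[Termination under the discrepancy principle]\label{thm:stop}
Under Assumption \ref{ass:step}(i) with $c_0\le1$, for all $\delta>0$ and all integers $K\ge1$,
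\begin{equation}\label{eqn:tail}
\Prob(k_*>K)\le\frac{1}{(\tau-1)^2s_K}\Big(\frac{nL\|e_1\|^2}{\delta^2}+\sum_{k=1}^K\mu_k^2\Big).
\end{equation}
If in addition Assumption \ref{ass:step}(iii) holds with $\alpha\in(0,\frac23)$, then
\begin{equation}\label{eqn:tail2}
\Prob(k_*>K)\le\frac{4nc^*}{(\tau-1)^2}\big(\delta^{-2}K^{-(1-\alpha)}+K^{-\frac\alpha2}\big),\qquad
4c^*=\max\Big(\frac{L\|e_1\|^2}{c_0},\frac{2c_0}{2-3\alpha}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Let $c>0$. If $K\ge(c/\delta)^{\frac4{2-3\alpha}}$, then the last factor in the bound \eqref{eqn:tail2} is at most
\[
\big(c^{-\frac{4(1-\alpha)}{2-3\alpha}}+c^{-\frac{2\alpha}{2-3\alpha}}\big)\delta^{\frac{2\alpha}{2-3\alpha}}.
\]
If $K\ge(c/\delta)^{\frac2{1-\alpha}}\ln(e+\delta^{-1})$, then it tends to zero with $\delta$. With $c$ equal to the constant $c_{\rm stop}$ of \cite{XZ}, these are the two assertions of \cite[Theorem 2.2]{XZ}. Our $c^*$ depends on $\|e_1\|$. So does the constant constructed in \cite[Appendix A.1]{XZ}, although the statement there does not list this dependence.
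\end{remark}

The rate theorem uses the following two hypotheses, both taken from \cite{XZ}.

\begin{assumption}[Source condition]\label{ass:source}
$x^\dag-x_1=B^\nu w$ for some $\nu>0$ and $w\in X$.
\end{assumption}

\begin{assumption}[Range condition]\label{ass:A}
For $j=1,\dots,n_x$ there is $c_j\geq0$ with $D_j^XA^*AD_j^X\preceq c_jA^*A$, that is, $\|AD_j^Xx\|^2\le c_j\|Ax\|^2$ for all $x\in X$. We write $C_A=\sum_{j=1}^{n_x}c_j$.
\end{assumption}

Since $A\ne0$, there are $j$ and $x=D_j^Xx$ with $Ax\neq0$. Therefore $C_A\ge1$.

\begin{theorem}[Convergence rates]\label{thm:rate}
Let Assumptions \ref{ass:step}(i), \ref{ass:source} and \ref{ass:A} hold, and put $\beta=\min(\nu,\frac12)$. Then for all $k\ge1$,
\begin{equation}\label{eqn:rate}
\E[\|x_k^\delta-x^\dag\|^2]^{\frac12}\le L^\nu\|w\|\Big(\frac{n_yC_A}{(2-c_0)s_k}\Big)^{\beta}+\Big(\frac{s_k}{(2-c_0)nL}\Big)^{\frac12}\delta.
\end{equation}
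In particular, under Assumption \ref{ass:step}(iii),
\begin{equation}\label{eqn:rate2}
\E[\|x_k^\delta-x^\dag\|^2]\le nc_*C_Ak^{-\min(1,2\nu)(1-\alpha)}+nc_{**}C_Ak^{1-\alpha}\delta^2,
\end{equation}
where
\[
c_*=\frac{2L^{2\nu}\|w\|^2}{(c_0(2-c_0))^{2\beta}},\qquad c_{**}=\frac{2c_0}{(1-\alpha)(2-c_0)L}.
\]
\end{theorem}

Balancing the two terms of \eqref{eqn:rate} gives the optimal order \cite{EHN} for $\nu\le\frac12$.

\begin{corollary}\label{cor:rate}
In Theorem \ref{thm:rate}, let $\nu\le\frac12$, and let $s_{k(\delta)}$ lie between two positive multiples of $\delta^{-\frac2{1+2\nu}}$. Then $\E[\|x_{k(\delta)}^\delta-x^\dag\|^2]^{\frac12}=O(\delta^{\frac{2\nu}{1+2\nu}})$.
\end{corollary}

\begin{remark}
Estimate \eqref{eqn:rate2} is \cite[Theorem 2.3]{XZ}, with constants depending on the same quantities, but without the restriction $c_0\le\alpha/2$. The condition $\alpha<1$ is implicit there (see \cite[Lemma A.2]{XZ}), and it cannot be dropped. Indeed, take $n=1$, $c_0\le\frac12$, $w=0$, $\xi=(0,\delta)$ and $A={\rm diag}(1,a)$ with $a^2=c_0/s_{k-1}$. Then $L=C_A=1$, and for every $\delta$ the squared error at step $k\geq2$ is at least $(1-e^{-c_0})^2c_0^{-1}s_{k-1}\delta^2$. For $\alpha\ge1$, the ratio $s_{k-1}/k^{1-\alpha}$ is unbounded.
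\end{remark}

\section{Regularizing property}\label{sec:conv}

Let $x_k$ be the iterates for exact data, computed with the same random indices, and set
\[
e_k=x_k-x^\dag,\qquad \Delta_k^\delta=x_k^\delta-x_k,\qquad e_k^\delta=x_k^\delta-x^\dag=e_k+\Delta_k^\delta.
\]
These three sequences solve
\begin{equation}\label{eqn:u}
u_{k+1}=u_k-\eta_kG_k(Au_k-\zeta),
\end{equation}
with $(u_1,\zeta)$ equal to $(e_1,0)$, $(0,\xi)$ and $(e_1,\xi)$, respectively. Let $\F_k$ be the $\sigma$-algebra generated by the pairs $(i_t,j_t)$ with $t<k$. Each $u_k$ is $\F_k$-measurable and takes finitely many values. We write $H=L^2(\Omega;X)$ for the Hilbert space of random vectors with norm $\|u\|_H=\E[\|u\|^2]^{1/2}$. Averaging over the $n$ index pairs gives, for fixed $r=(r_1,\dots,r_{n_y})\in Y$,
\begin{equation}\label{eqn:moments}
\E[G_kr]=\frac1nA^*r,\qquad \E[\|G_kr\|^2]=\frac1n\sum_{i=1}^{n_y}\|A_i^*r_i\|^2\le\frac Ln\|r\|^2.
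\end{equation}

\begin{lemma}\label{lem:energy}
Let Assumption \ref{ass:step}(i) hold, let $u_k$ solve \eqref{eqn:u} with deterministic $u_1$ and $\zeta$, and put $\rho_k=\|Au_k-\zeta\|$. Then
\begin{equation}\label{eqn:energy}
\E[\|u_{k+1}\|^2\,|\,\F_k]\le\|u_k\|^2-\frac{\eta_k}{n}\big((2-\mu_k)\rho_k^2-2\|\zeta\|\rho_k\big).
\end{equation}
\begin{itemize}
\item[\rm(a)] If $\zeta=0$, then $\E[\|u_k\|^2]$ is nonincreasing, and
$\displaystyle\sum_{k\ge1}\eta_k^2\,\E[\|Au_k\|^2]\le\frac{c_0n\|u_1\|^2}{(2-c_0)L}$.
\item[\rm(b)] If $u_1=0$, then $\displaystyle\E[\|u_k\|^2]\le\frac{s_k\|\zeta\|^2}{(2-c_0)nL}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=Au_k-\zeta$. By \eqref{eqn:moments}, the left side of \eqref{eqn:energy} is at most
\[
\|u_k\|^2-\frac{2\eta_k}n\langle Au_k,r\rangle+\frac{\eta_k\mu_k}n\rho_k^2,
\]
and $\langle Au_k,r\rangle=\rho_k^2+\langle\zeta,r\rangle\ge\rho_k^2-\|\zeta\|\rho_k$. This proves \eqref{eqn:energy}. Now take expectations and sum over $k$. For (a), use $\eta_k\le c_0/L$. For (b), use $2\|\zeta\|\rho_k-(2-c_0)\rho_k^2\le\|\zeta\|^2/(2-c_0)$.
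\end{proof}

\subsection{Convergence for exact and noisy data}

We compare DSBGD with the Landweber method restarted from a late iterate.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Dividing the $i$th equation by $\|A_i\|$ turns rule (ii) into rule (i). This preserves the solution set and changes the noise level by a bounded factor, so we may assume (i). Lemma \ref{lem:energy}(b) gives $\|\Delta_{k(\delta)}^\delta\|_H\to0$, and it remains to study $e_k$.

Write $e_{k+1}=P_ke_k+m_k$, with $P_k=I-\eta_kB$ and $m_k=\eta_k(B-G_kA)e_k$. By \eqref{eqn:moments}, $\E[m_k|\F_k]=0$ and $\|m_k\|_H^2\le n^{-1}L\eta_k^2\,\E[\|Ae_k\|^2]$. Hence $\varepsilon_\ell:=\sum_{t\ge\ell}\|m_t\|_H^2\to0$ by Lemma \ref{lem:energy}(a). Since $\|P_k\|\le1$ and martingale differences are orthogonal,
\[
\|e_k-P_{k-1}\cdots P_\ell e_\ell\|_H^2=\sum_{t=\ell}^{k-1}\|P_{k-1}\cdots P_{t+1}m_t\|_H^2\le\varepsilon_\ell,\qquad k>\ell.
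\]
For $0\le\lambda\le L$ we have $(1-\eta_t\lambda)^2\le\exp(-(2-c_0)\eta_t\lambda)$. By the spectral theorem, $P_{k-1}\cdots P_\ell$ therefore converges strongly, as $k\to\infty$, to the orthogonal projector $Q$ onto $\N(A)$. Thus $\limsup_{k}\|e_k-Qe_\ell\|_H^2\le\varepsilon_\ell$. It follows that $(e_k)$ is Cauchy in $H$ and that its limit is $e^*=\lim_\ell Qe_\ell$. So $x^*=x^\dag+e^*$ solves \eqref{eqn:lininv} almost surely.

If \eqref{eqn:kernel} holds, then $Q$ commutes with each $D_j^X$, and $QG_k=0$. Hence $Qe_\ell=Qe_1=0$ and $e^*=0$. Conversely, $(Qe_\ell)$ is a martingale, so $e^*=0$ forces $Qe_2=0$. This means that $QD_j^XA^*D_i^YAe_1=0$ for all $i,j$, and summing over $i$ gives $QD_j^XA^*Ae_1=0$. As $y^\dag$ varies, $A^*Ae_1$ runs through a dense subset of $\N(A)^\perp$. Hence the self-adjoint operator $D_j^X$ leaves $\N(A)^\perp$ invariant, which is \eqref{eqn:kernel}.
\end{proof}

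\subsection{Termination under the discrepancy principle}

Here we sum \eqref{eqn:energy} up to the stopping index. Stopped inequalities of this kind appear in \cite[Proposition 2.7]{JinLiu}, \cite[Proposition 3.2]{XZ} and \cite{JPS}, under conditions linking the stepsize to $\tau$. We avoid such a condition by keeping a remainder of order $\mu_k^2$.

\begin{proof}[Proof of Theorem \ref{thm:stop}]
Take $u_k=e_k^\delta$ in Lemma \ref{lem:energy}. On the event $\{k_*>k\}\in\F_k$ we have $\rho_k>\tau\delta$. Since $\mu_k\le1$, on this event
\[
(2-\mu_k)\rho_k^2-2\delta\rho_k=(\rho_k-\delta)^2+(1-\mu_k)\rho_k^2-\delta^2\ge\big((\tau-1)^2-\mu_k\big)\delta^2.
\]
Telescoping and \eqref{eqn:energy} now give
\[
\|e_1\|^2\ge\E\Big[\sum_{k=1}^K\mathbf 1_{\{k_*>k\}}\big(\|e_k^\delta\|^2-\|e_{k+1}^\delta\|^2\big)\Big]
\ge\frac{\delta^2}{nL}\sum_{k=1}^K\mu_k\big((\tau-1)^2-\mu_k\big)\Prob(k_*>k).
\]
As $\Prob(k_*>K)\le\Prob(k_*>k)\le1$, this proves \eqref{eqn:tail}. For \eqref{eqn:tail2}, insert \eqref{eqn:sk} and
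\[
\sum_{k=1}^K\mu_k^2\le c_0^2\sum_{k=1}^Kk^{-\frac{3\alpha}2}\le\frac{2c_0^2}{2-3\alpha}K^{1-\frac{3\alpha}2}.\qedhere
\]
\end{proof}

\section{Convergence rates}\label{sec:rate}

We first treat exact data and an initial error in the range of $A^*$.

\begin{lemma}\label{lem:dual}
Let Assumptions \ref{ass:step}(i) and \ref{ass:A} hold, and let $u_k$ solve \eqref{eqn:u} with $\zeta=0$ and $u_1=A^*v_1$, where $v_1\in Y$. Then for all $k\geq1$,
\[
\E[\|u_k\|^2]\le\frac{n\kappa}{s_k}\|v_1\|^2,\qquad \kappa=\frac{n_yLC_A}{2-c_0}.
\]
\end{lemma}

\begin{proof}
By Assumption \ref{ass:A}, the formula $R_j(Ax)=AD_j^Xx$ defines a linear map on ${\rm range}(A)$ with $\|R_j\|^2\le c_j$. Extend it by continuity to the closure of the range, and by zero on the orthogonal complement. Then $\sum_jR_j$ is the orthogonal projector onto that closure. Taking adjoints, we obtain
\[
A^*R_j^*=D_j^XA^*\qquad\mbox{and}\qquad\sum_jR_j^*A=A.
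\]
Define
\[
v_{t+1}=v_t-\eta_tg_t,\qquad g_t=R_{j_t}^*D_{i_t}^YAu_t.
\]
The first identity gives $A^*g_t=G_tAu_t$, so $A^*v_t=u_t$ for all $t$. The second gives $\E[g_t|\F_t]=n^{-1}Au_t$. Moreover,
\[
\E[\|g_t\|^2\,|\,\F_t]\le\frac1n\sum_{i,j}c_j\|D_i^YAu_t\|^2=\frac{C_A}n\|Au_t\|^2.
\]
Since $\langle v_t,Au_t\rangle=\|u_t\|^2$, expanding the square yields
\[
\E[\|v_{t+1}\|^2]\le\E[\|v_t\|^2]-\frac{2\eta_t}n\E[\|u_t\|^2]+\frac{C_A}n\eta_t^2\,\E[\|Au_t\|^2].
\]
Sum over $t\le k$ and apply both assertions of Lemma \ref{lem:energy}(a):
\[
\frac{2s_k}{nL}\E[\|u_k\|^2]\le\frac2n\sum_{t=1}^k\eta_t\E[\|u_t\|^2]
\le\|v_1\|^2+\frac{c_0C_A}{(2-c_0)L}\|A^*v_1\|^2\le\frac{2n_yC_A}{2-c_0}\|v_1\|^2.
\]
The last step uses $\|A\|^2\le n_yL$ and $1\le n_yC_A$.
\end{proof}

The general source condition follows by interpolation.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Fix $k$, and let $U:X\to H$ be the linear map $u_1\mapsto u_k$ defined by \eqref{eqn:u} with $\zeta=0$. Lemmas \ref{lem:energy}(a) and \ref{lem:dual} say that $\|U\|\le1$ and $\|UA^*\|^2\le n\kappa/s_k$. Hence, for $f\in H$ with $\|f\|_H\le1$, the vector $z=U^*f\in X$ satisfies
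\[
\|z\|\le1,\qquad \|B^{\frac12}z\|^2=n^{-1}\|AU^*f\|^2\le\kappa/s_k.
\]
H\"older's inequality for the spectral measure of $B$ gives the interpolation inequality
\[
\|B^\beta z\|\le\|B^{\frac12}z\|^{2\beta}\|z\|^{1-2\beta}\le(\kappa/s_k)^\beta.
\]
Since $e_k=-UB^\nu w$ and $\|B\|\le L$,
\[
|\langle e_k,f\rangle_H|=|\langle B^{\nu-\beta}w,B^\beta z\rangle|\le L^{\nu-\beta}\|w\|(\kappa/s_k)^\beta.
\]
Taking the supremum over $f$ bounds $\|e_k\|_H$ by the first term of \eqref{eqn:rate}. Lemma \ref{lem:energy}(b) bounds $\|\Delta_k^\delta\|_H$ by the second, and \eqref{eqn:rate} follows from the triangle inequality. To obtain \eqref{eqn:rate2}, square \eqref{eqn:rate}, use $(a+b)^2\le2a^2+2b^2$ and \eqref{eqn:sk}, and note that both $(n_yC_A)^{2\beta}$ and $n^{-1}$ are at most $nC_A$.
\end{proof}

\end{document}
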